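\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{\bf\large A Short Proof That Optimal Refunds Are Deterministic\\ under Good-News Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A seller with no production or return costs faces a buyer whose valuation is zero or high. At a constant flow cost, and without discounting, the buyer can wait for conclusive good news, which arrives at the same Poisson rate before and after purchase. \citet{lyu24} shows that the optimal return policy in this model is deterministic. We give a short, self-contained proof that compares revenues directly. A mechanism that makes use of a stochastic return is strictly beaten either by a non-refundable price or by an explicit free-return offer. The comparison needs only $\log u\le u-1$ and the inequality of arithmetic and geometric means. We also reprove Lyu's description of the optimal mechanism at each prior, and prove determinism when the low valuation is positive.
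\end{abstract}

\section{Introduction}

About one dollar in seven of US retail sales came back as a return in 2023, according to industry figures quoted by \citet{lyu24}. Final sales and free returns are familiar ways of handling a customer who is unsure about a product. A seller could also do something in between. She could refund part of the price and let a lottery decide whether the product must be sent back.

Lyu studies such \emph{stochastic return policies} when the buyer learns gradually, from Poisson good news, whether his valuation is high or zero. Learning is costly and is equally fast before and after purchase. The lottery persuades the buyer to stop learning sooner, and at some fixed prices this raises revenue. The main theorem of that paper says that the advantage vanishes once the seller also chooses the price.

We give a simpler proof of this theorem (Theorem~\ref{det}). Take any mechanism under which a buyer who hears no news ends up with a lottery. He could have learned for longer and then walked away, and this caps what he pays on a return. Now look at the seller's revenue in excess of that payment. If the excess is small, the buyer would accept, without learning, a non-refundable price above the mechanism's whole expected revenue. If it is large, the seller does better with free returns, priced so that the buyer stops halfway between his original deadline and the deadline for walking away. Each case takes one displayed calculation.

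Our second result (Theorem~\ref{two}) is Lyu's characterization of the optimal mechanism at each prior. Its main content is that free returns are optimal on an interval of priors. We obtain this interval as a sublevel set of a function that is convex in the log odds.

\medskip
\noindent\textbf{Related literature.} The model and both theorems are from \citet{lyu24}; see also the earlier version, \citet{lyu22}. The simplest previous proof that we know of is the one in the 2024 paper. It solves the buyer's Bellman equation, shows that participation binds, and characterizes the implementable mechanisms. It then finds the best stopping belief at each price by concavification, in the manner of \citet{kg}. Implicit differentiation, a comparison of elasticities and the envelope theorem show that the resulting revenue is quasi-convex on the range of prices where lotteries help, and the ends of that range are identified separately. Our proof needs none of these steps, because it never asks which stochastic policy is best, or which ones are implementable. For Theorem~\ref{two}, our convexity argument replaces a count of roots based on the graph of a rational function.

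Several ingredients are borrowed from that paper. The ex-ante formula for the buyer's payoff is essentially in its Appendix~B. Our bound \eqref{cap} is the inequality form of the transfer formula in its Proposition~2. The split of revenue into the return transfer and an excess is used there to give intuition. What we add is the two-case comparison that turns this split into a proof.

The learning technology comes from \citet{krc}. \citet{cl} study refunds as a screening device, \citet{mp} relate them to information acquisition before purchase, and \citet{hk} use them for robust pricing. \citet{alaei} optimize within the class of deterministic refund menus when the buyer discovers his value on delivery. Our proofs use no result from any of the papers cited.

Section~\ref{model} sets up the model, and Section~\ref{main} completes the proof of Theorem~\ref{det}. Section~\ref{prior} varies the prior, Section~\ref{low} allows a positive low valuation, and Section~\ref{disc} considers richer mechanisms. The proofs for Sections~\ref{prior} and~\ref{low} are in the Appendix.

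\section{Model}\label{model}

A risk-neutral buyer values a product at $v>0$ with probability $\mu_0\in(0,1)$, and at $0$ otherwise. Neither party knows which. The buyer can learn at flow cost $k>0$. While he does so, good news arrives at rate $\lambda>0$ if his valuation is $v$, and never if it is $0$. The technology is the same before and after purchase. There is no discounting, and production and returns are costless. We measure time in units of $1/\lambda$ and money in units of $k/\lambda$, so that $k=\lambda=1$.

The seller commits to a price $p\ge0$ and a return policy $(x_r,t_r)\in[0,1]\times[0,p]$. A buyer who requests a return pays $t_r$ net of the refund and retains the product with probability $x_r$. The policy $(1,p)$ means \emph{no returns}, the policy $(0,0)$ means \emph{free returns}, and a policy with $0<x_r<1$ is \emph{stochastic}. As in \citet{lyu24}, if returns are allowed then $v-p>x_rv-t_r$, so a buyer with good news does not request one. (Section~\ref{disc} drops this condition.)

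The date of purchase affects nothing. The buyer therefore simply learns and then picks one of three \emph{options}, each an allocation probability and a payment: keep, $(1,p)$; return, $(x_r,t_r)$; or walk away, $(0,0)$. The seller maximizes expected revenue, and ties among the buyer's best responses are broken in her favor.\footnote{Lyu's participation and obedience constraints together say that the prescribed behavior is a best response in this problem. Our price $p$ is called $t_b$ there.}

\subsection{The buyer's payoff}

Until news arrives the buyer sees only time pass, and afterward he has nothing left to learn. A pure strategy thus consists of a deadline $T$, an option to take after news, and an option to take at the deadline. An infinite deadline has infinite expected cost, so $T<\infty$. A mixed best response is a lottery over pure ones, so it suffices to study the latter.

Let $\ell=\mu_0/(1-\mu_0)$ be the prior odds. We index the deadline by the \emph{stopping odds} $z=\ell e^{-T}\in(0,\ell]$. The events ``news,'' ``high valuation but no news,'' and ``low valuation'' have probabilities $\ell-z$, $z$, and $1$, each divided by $1+\ell$. The expected learning cost is
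\[
\mu_0(1-e^{-T})+(1-\mu_0)T=\frac{C(z)}{1+\ell},\qquad\text{where } C(z):=\ell-z+\log\frac{\ell}{z}.
\]
We multiply all the buyer's payoffs by $1+\ell$. If he keeps the product after news and takes the option $(x,r)$ at the deadline, he gets
\begin{equation}\label{U}
U(z;x,r)=(\ell-z)(v-p)+zxv-(1+z)r-C(z).
\end{equation}

\subsection{Two deterministic mechanisms}

Put $P(z):=v-1-1/z$, and define
\begin{equation}\label{DP}
D:=\min_{0<z\le\ell}\frac{zv+C(z)}{1+z},
\qquad
\Pi:=\max_{0<z\le\ell}\frac{(\ell-z)P(z)}{1+\ell}.
\end{equation}
Both are attained, since the two objectives tend to $+\infty$ and $-\infty$ as $z\to0$. The first objective is positive and equals $\mu_0v$ at $z=\ell$, so $0<D\le\mu_0v$.

\begin{lem}\label{bench}
\textup{(a)} If it is optimal for the buyer to take an option $(x,r)$ without learning, then $r\le D$, strictly so if $x<1$. The price $D$ with no returns earns $D$.

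\textup{(b)} If $z\in(0,\ell]$ and $P(z)\ge0$, the price $P(z)$ with free returns earns at least $(\ell-z)P(z)/(1+\ell)$.
\end{lem}

\begin{proof}
(a) Taking $(x,r)$ at once gives $\ell xv-(1+\ell)r$. Learning down to $z$, taking $(x,r)$ after news and otherwise walking away gives $(\ell-z)(xv-r)-C(z)$. The first is at least the second exactly when
\[
(1+z)r\le zxv+C(z).
\]
Evaluating this at the minimizer in \eqref{DP} gives the bound. For $(x,r)=(1,D)$ the inequality holds at every $z$. Learning and then buying regardless is wasteful, so buying at once is a best response.

(b) At this price $U(y;0,0)=(\ell-y)/z-\log(\ell/y)$, which is largest at $y=z$. The buyer either follows this plan or buys at once. In both cases he pays $P(z)$ with probability at least $(\ell-z)/(1+\ell)$.
\end{proof}

Thus $D$ is the highest non-refundable price that the buyer accepts without learning. It is Lyu's \emph{learning-deterrence price}, written $Q^{-1}(\mu_0)$ in that paper.

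\section{The optimal return policies}\label{main}

Call it a \emph{free-return outcome} if the buyer learns, keeps the product after news, and otherwise ends with no product and no payment. Free returns at the same price implement any such outcome.

\begin{thm}\label{det}
For every $v>0$ and $\mu_0\in(0,1)$, the seller's maximal revenue is $\max\{D,\Pi\}$, and it is attained with no returns or with free returns. Every optimal mechanism induces either immediate purchase at price $D$ or a free-return outcome. In particular, a return policy that is used with positive probability under an optimal mechanism has $x_r\in\{0,1\}$.
\end{thm}

A policy that is never used can be replaced by no returns without changing the outcome.

\begin{proof}
By Lemma~\ref{bench}, one of the two deterministic policies earns at least $\max\{D,\Pi\}$. Now fix any mechanism and best response. Let $b$ be the stopping odds, $(x,r)$ the option taken at the deadline, and $R$ the revenue. Lemma~\ref{bench}(a) settles the case $b=\ell$, so assume $b<\ell$. The buyer then keeps the product after news, since learning would be a pure loss if walking away were optimal even then. Hence
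\begin{equation}\label{R}
(1+\ell)R=(\ell-b)p+(1+b)r=(1+\ell)r+(\ell-b)(p-r).
\end{equation}

Since $b$ is an interior maximizer of \eqref{U},
\begin{equation}\label{foc}
v-p-1=\frac1b+(xv-r).
\end{equation}
At the deadline $(x,r)$ is at least as good as walking away, so $r\le bxv/(1+b)$. Thus $xv-r\ge0$, with equality only if $x=r=0$. We may therefore define $a\in(0,b]$ by $1/a=v-p-1$, that is, $p=P(a)$. The buyer could learn down to $a$ and then walk away. By \eqref{U} and \eqref{foc}, $U(b;x,r)-U(a;0,0)=\log(b/a)-r$, so
\begin{equation}\label{cap}
r\le\log(b/a).
\end{equation}
If $a=b$, then $x=r=0$. This is a free-return outcome, and $R\le\Pi$ by \eqref{R}. It remains to show that $a<b$ implies $R<\max\{D,\Pi\}$.

\medskip
\noindent\emph{Case 1: $R-r\le1+\ell$.} Then $R<1+\ell+\log(\ell/a)$ by \eqref{cap}. Also $R\le p$, because $r\le p$. For every $z\in(0,\ell]$, the inequality $z/a\ge1+\log(z/a)$ gives
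\[
zv+C(z)=zp+\ell+\frac za+\log\frac{\ell}{z}
\;\ge\; zp+1+\ell+\log\frac{\ell}{a}
\;>\;(1+z)R.
\]
Hence $D>R$.

\medskip
\noindent\emph{Case 2: $R-r>1+\ell$.} Put $z=\sqrt{ab}$ and $u=b/z=z/a>1$. By \eqref{R}, we have $(\ell-z)p\ge(\ell-b)(p-r)>(1+\ell)^2>(1+b)^2$. Therefore
\begin{align*}
(\ell-z)P(z)-(\ell-b)p
&=(b-z)p+(\ell-z)\Big(\frac1a-\frac1z\Big)
=(u-1)\Big(zp+\frac{\ell-z}{z}\Big)\\
&\ge2(u-1)\sqrt{(\ell-z)p}
\;>\;2(1+b)\log u
\;\ge\;(1+b)r.
\end{align*}
The three inequalities use, in turn, the inequality of arithmetic and geometric means, $u-1\ge\log u$, and \eqref{cap}. By \eqref{R}, $\Pi>R$.
\end{proof}

The two cases correspond to what Lyu calls mass marketing and niche marketing. In the original units, the dividing line $1+\ell$ is $k/(\lambda(1-\mu_0))$. Below it, the sales that follow good news add so little that the seller can collect more from everyone in advance. Above it, these sales are worth more than the return transfer that she must give up to expand them. The odds $\sqrt{ab}$ correspond to the midpoint of the deadlines for $a$ and $b$, and moving there raises both the price and the probability that it is paid.

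\section{The optimal refund mechanism}\label{prior}

By Theorem~\ref{det}, the seller has only to compare $D$ with $\Pi$. To state the result we restore the original units and write $c=k/\lambda$. Assume $4c<v$, as Lyu does, and let $\underline\mu<\overline\mu$ be the roots of $\mu(1-\mu)v=c$.

\begin{thm}\label{two}
There is a closed, possibly empty, interval $F\subset[\underline\mu,\overline\mu]$ such that the following mechanism is optimal:
\begin{enumerate}
\item for $\mu_0\notin[\underline\mu,\overline\mu]$, no returns at the price $\mu_0v$;
\item for $\mu_0\in[\underline\mu,\overline\mu]\setminus F$, no returns at the learning-deterrence price;
\item for $\mu_0\in F$, free returns at the price $v-c-\sqrt{c(v-c)(1-\mu_0)/\mu_0}$.
\end{enumerate}
No free-return outcome is optimal outside $F$. For fixed $v$, there is $c^*\in(0,v/9]$ such that $F$ is non-empty exactly when $c\le c^*$. The interval expands as $c$ falls, and its endpoints tend to $0$ and $1$ as $c\to0$.
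\end{thm}

The comparative statics can be read from \eqref{DP}. Cheaper learning makes the buyer harder to deter, and it raises the price at which free returns induce any given stopping odds.

\section{A positive low valuation}\label{low}

\citet[footnote~10]{lyu24} remarks that the low valuation need not be zero. A return then destroys surplus in both states, which changes the revenue comparison. Our argument for determinism still works, with a different choice of $z$ in Case~2.

\begin{prop}\label{pos}
Let the two valuations be $v_h>v_l>0$, with the model otherwise unchanged. The maximal revenue is attained with no returns or with free returns, and every optimal mechanism induces either immediate purchase or a free-return outcome.
\end{prop}

\section{Discussion}\label{disc}

\textbf{General menus.} With valuations $0$ and $v$, Theorem~\ref{det} holds for every finite menu of options in $[0,1]\times[0,\infty)$ that contains $(0,0)$. Lemma~\ref{bench}(a) already covers a buyer who does not learn. Suppose that he learns, takes $(x',t')$ after news, and takes $(x,r)$ at the deadline, where his belief is $\beta<1$. Then
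\[
x'v-t'\ge xv-r\qquad\text{and}\qquad\beta xv-r\ge\beta x'v-t'.
\]
Adding $\beta$ times the first inequality to the second gives $r\le t'$. Put $p=t'+(1-x')v\ge r$. His payoff is again \eqref{U}, and revenue is at most the $R$ in \eqref{R}, strictly less if $x'<1$. The rest of the proof applies as written.

\medskip
\noindent\textbf{Timing.} A return window cannot constrain the buyer, who is free to finish learning before he buys. Both this observation and \eqref{cap} rely on equal learning rates before and after purchase, as assumed in Lyu's two theorems. We do not treat that paper's extensions to faster learning after purchase or to bad news.

\section*{Appendix}

\begin{proof}[\bf Proof of Theorem~\ref{two}]
We use the units of Section~\ref{model}, identify a prior with its odds $\ell$, and let $F$ be the set of priors with $\Pi\ge D$. By Theorem~\ref{det} and its proof, free returns at the price that attains $\Pi$ are optimal on $F$. Outside $F$, the only optimal outcome is immediate purchase at price $D$.

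\emph{Extreme priors.} The function $z\mapsto zv+C(z)-(1+z)\mu_0v$ is convex and vanishes at $z=\ell$, where its slope is $(1-\mu_0)v-1/\mu_0$. If $\mu_0(1-\mu_0)v\le1$, it is therefore non-negative on $(0,\ell]$, and $D=\mu_0v$. Since $\Pi<\mu_0v$ always, this gives item~1 and $F\subset[\underline\mu,\overline\mu]$.

\emph{A formula for $F$.} Put $w=v-1$ and $m=\sqrt{w\ell}$. If $m\le1$, then $P\le0$ on $(0,\ell]$, so $\Pi=0<D$. If $m>1$, then $(\ell-z)(w-1/z)$ is maximized at $z=\ell/m$. The price there is $w-\sqrt{w/\ell}$, as in item~3, and $\Pi=(m-1)^2/(1+\ell)$. In this case define
\[
N:=\ell(w-\Pi)=\frac{\ell(w+2m-1)}{1+\ell}=\Pi+2m-1>1,
\qquad n:=\log N.
\]
By \eqref{DP}, $\Pi\ge D$ holds exactly when $\Pi\ge\ell+zN/\ell+\log(\ell/z)$ for some $z\in(0,\ell]$. The right side is smallest at $z=\ell/N$, so the condition is $\Pi\ge1+\ell+n$. This forces $\Pi\ge1+\ell$, that is, $m\ge2+\ell$. Hence
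\begin{equation}\label{F}
F=\{\ell\in I:\Phi(\ell)\le0\},\qquad I:=\{\ell>0:\sqrt{w\ell}\ge2+\ell\},
\end{equation}
where
\[
\Phi:=\frac{1+\ell}{\ell}\,(1+\ell+n-\Pi)=\ell+2-w+\frac{2m}{\ell}+\Big(1+\frac1\ell\Big)n.
\]

\emph{$F$ is an interval.} The set $I$ is a compact interval, possibly empty. On it $\Pi>1$, so $N>2m>4$ and $n>1$. Let primes denote derivatives with respect to $\log\ell$. Then $m'=m/2$, and $n'=(1+\ell m/N)/(1+\ell)<1$ on $I$. Using $m/2\ge1+\ell/2$, we find on $I$ that
\begin{align*}
\Phi'&=\ell+\frac{1-m-n}{\ell}+\frac mN,\\
\Phi''&=\ell+\frac{m/2+n-1-n'}{\ell}+\frac mN\Big(\frac12-n'\Big)>\ell+\frac12-\frac14>0.
\end{align*}
So $\Phi$ is convex in $\log\ell$ on $I$, and $F$ is a compact interval, possibly empty.

\emph{The learning cost.} Lowering $c$ amounts to raising the normalized valuation $v$. Fix $\ell$. By \eqref{DP}, $D/v$ is non-increasing in $v$ and tends to $0$ as $v\to\infty$, while $\Pi/v$ is non-decreasing and tends to $\mu_0$. Thus $F=F(v)$ expands with $v$ and eventually contains any given prior.

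Let $v^*=\inf\{v:F(v)\ne\varnothing\}$. A point of $I$ satisfies $w\ell\ge(2+\ell)^2\ge8\ell$, so $v^*\ge9$. The sets $F(v)$ with $v>v^*$ are non-empty, compact and nested, so they share a point. The inequalities in \eqref{F} pass to the limit $v\downarrow v^*$, so this point lies in $F(v^*)$. Take $c^*$ to be the original valuation divided by $v^*$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pos}]
Again let $k=\lambda=1$. Put $v=v_h-v_l$, $\varepsilon=v_l/v$ and $K=1+\varepsilon$. Record each option $(x,t)$ as $(x,t-xv_l)$, let $p$ and $r$ denote these net payments, and let $R$ denote revenue minus $v_l$. The buyer's problem is then that of Section~\ref{model}, except that net payments may be negative.

The proof of Lemma~\ref{bench}(a) does not use the sign of $r$. So without learning, $R=r-(1-x)v_l\le D$, strictly if $x<1$, and the price $D+v_l$ with no returns gives $R=D$. Put $A(z)=1+\ell-K(1+z)$ and
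\[
f(z):=(\ell-z)\big(P(z)+v_l\big)-(1+\ell)v_l=A(z)P(z)-\varepsilon\frac{(1+z)^2}{z},
\]
and redefine $\Pi$ as the maximum of $f(z)/(1+\ell)$ on $(0,\ell]$. If $\Pi>0$, the maximizing price $P(z)+v_l$ is positive, and free returns at that price give $R\ge\Pi$, as in Lemma~\ref{bench}(b). So a deterministic policy achieves $R\ge\max\{D,\Pi\}$.

Now take a best response with $b<\ell$. The derivation of \eqref{foc}, of $a\le b$ and of \eqref{cap} is unchanged. Also $r\le p$, since at the deadline $(x,r)$ is at least as good as $(1,p)$. By \eqref{foc}, $(1-x)v=p-r+(1+b)/b$, so
\begin{equation}\label{Rpos}
\begin{aligned}
(1+\ell)R&=(\ell-b)p+(1+b)\big(r-\varepsilon(1-x)v\big)\\
&=(1+\ell)r+A(b)(p-r)-\varepsilon(1+b)^2/b.
\end{aligned}
\end{equation}
If $a=b$, then $x=r=0$ and $R\le\Pi$. Suppose $a<b$. The first line of \eqref{Rpos} gives $R\le p$, so if $R-r\le1+\ell$, Case~1 shows as before that $D>R$.

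If $R-r>1+\ell$, then $A(b)(p-r)>(1+\ell)^2+\varepsilon(1+b)^2/b$. In particular $A(b)>0$, that is, $1+\ell>K(1+b)$. With $z_0:=A(b)/(K(1+b))$, it follows that
\begin{equation}\label{z0}
Kz_0(p-r)-\varepsilon/b>K(1+b).
\end{equation}
Let $z$ be the point of $[a,b]$ nearest to $z_0$. We have $A(z)=A(b)+K(b-z)$, $P(z)\ge p$, and $(1+z)^2/z-(1+b)^2/b\le1/z-1/b$. Together with \eqref{Rpos}, these give
\[
f(z)-(1+\ell)R\ge\frac{A(b)}{z}\Big(\frac za-1\Big)+\Big(Kz(p-r)-\frac{\varepsilon}{b}\Big)\Big(\frac bz-1\Big)-K(1+z)r.
\]
If $z>a$, then $z\le z_0$, so the coefficient of $z/a-1$ is at least $K(1+b)$. If $z<b$, then $z\ge z_0$, so by \eqref{z0} the same holds for the coefficient of $b/z-1$. Finally, $(1+z)r\le(1+b)\log(b/a)$ by \eqref{cap}. Therefore
\[
f(z)-(1+\ell)R\ge K(1+b)\Big[\Big(\frac za-1-\log\frac za\Big)+\Big(\frac bz-1-\log\frac bz\Big)\Big]>0,
\]
because $z/a$ and $b/z$ are not both $1$. Hence $\Pi>R$.
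\end{proof}

\begin{thebibliography}{9}

\bibitem[Alaei et~al.(2025)]{alaei}
Alaei, S., S.~Chawla, Z.~Huang, A.~Makhdoumi, and A.~Malekian. 2025. ``Deterministic Refund Mechanisms.'' arXiv:2507.04148.

\bibitem[Courty and Li(2000)]{cl}
Courty, P., and H.~Li. 2000. ``Sequential Screening.'' \emph{Review of Economic Studies} 67(4): 697--717.

\bibitem[Hinnosaar and Kawai(2020)]{hk}
Hinnosaar, T., and K.~Kawai. 2020. ``Robust Pricing with Refunds.'' \emph{RAND Journal of Economics} 51(4). arXiv:1808.02233.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, E., and M.~Gentzkow. 2011. ``Bayesian Persuasion.'' \emph{American Economic Review} 101(6): 2590--2615.

\bibitem[Keller, Rady and Cripps(2005)]{krc}
Keller, G., S.~Rady, and M.~Cripps. 2005. ``Strategic Experimentation with Exponential Bandits.'' \emph{Econometrica} 73(1): 39--68.

\bibitem[Lyu(2022)]{lyu22}
Lyu, Q. 2022. ``Optimal Refund Mechanism.'' ECONtribute Discussion Paper 214.

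\bibitem[Lyu(2024)]{lyu24}
Lyu, Q. 2024. ``Optimal Refund Mechanism with Consumer Learning.'' arXiv:2404.14927.

\bibitem[Matthews and Persico(2007)]{mp}
Matthews, S.~A., and N.~Persico. 2007. ``Information Acquisition and Refunds for Returns.'' PIER Working Paper, University of Pennsylvania.

\end{thebibliography}

\end{document}
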